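# Training Gaussian Mixture Models at Scale: Quadratic versus Cubic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a data set must be remembered in order to fit a Gaussian mixture to it? We study algorithms that read polynomially many points in one pass, and show that the answer depends on whether the model is correct. If the data come from a mixture of $k$ Gaussians in $\mathbb R^d$, then $\tilde O(k^3d^2/\varepsilon^2)$ bits suffice to learn it to total variation distance $\varepsilon$. No separation is needed, and the condition number enters only through logarithms. If the model may be wrong, then for every $\delta>0$ and every polynomial sample budget there is a constant accuracy at which competing with the best mixture of *two* Gaussians requires $d^{3-\delta}$ bits. This holds for independent samples and for every kind of summary, and it is matched by storing raw points. The lower bound rests on an induction that alternates between bounding what an algorithm can detect and bounding what it can learn.

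## 1. Introduction

A single Gaussian can be fitted to any data set from its first two moments. No such statistics exist for a mixture. Lucic et al. (2018) proposed coresets as a substitute, and showed that a weighted subset of $O(d^4k^6\lambda^{-4}\varepsilon^{-2})$ points approximates the data-dependent part of the log-likelihood of every mixture whose covariance eigenvalues lie in $[\lambda,1/\lambda]$. Their construction extends to streams and assumes nothing about the data. They asked whether the dependence on $\lambda$ and on $d$ can be removed.

We study the question behind these two: how small can *any* summary be, if a good mixture must be trained from it? The following table gives the number of bits needed to come within a small constant of the optimal log-likelihood per point, from polynomially many points read once.

| Data | One Gaussian | $k\ge2$ Gaussians |
|---|---|---|
| Drawn from the model | $d^2$ | $d^2$ (Theorem 3) |
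| Drawn from a general distribution | $d^2$ | $d^3$ (Proposition 2, Theorem 4) |

The first column is classical. In the second, the upper entry assumes that the mixture weights are not negligible, an assumption that is unnecessary in total variation. The lower entry means that the exponent tends to 3 as the accuracy parameter tends to 0.

A correctly specified mixture thus has a summary that grows with $d$ no faster than its parameters do. Without that assumption, two components already force an algorithm to use nearly as much memory as it takes to store $d^2$ data points. To our knowledge, no earlier memory lower bound for Gaussian mixtures exceeds the size of the model.

## 2. Background and Problem Statement

We first describe the models and the streaming setting, and then define what counts as a good fit.

### 2.1 Fitting Gaussian Mixture Models in a Stream

For $\lambda\in(0,1)$, let $\mathfrak G_\lambda$ be the set of Gaussians $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ with $\operatorname{spec}(\Sigma)\subseteq[\lambda,1/\lambda]$ and $\|\mu\|\le1/\lambda$. Let $\mathfrak C_\lambda$ be the set of mixtures $\theta$ of $k$ such Gaussians, with densities $p_\theta$. We write $p_0$ for the standard Gaussian density. Matrices carry the Frobenius norm and inner product unless stated otherwise. The notation $\tilde O$ hides powers of $\log(dk/(\lambda\varepsilon))$, where $\varepsilon\in(0,1/2)$.

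A *streaming algorithm* with $S$ bits reads points $x_1,\dots,x_n$ and passes through states $V_0,\dots,V_n$ in a set of size $2^S$. The state $V_0$ is fixed, and $V_i$ is an arbitrary, possibly randomized, function of $(i,V_{i-1},x_i)$. The output is a density determined by $V_n$. As usual in the study of memory-bounded learning, only the memory kept between points is charged, and computation is free.

### 2.2 Measuring the Quality of a Fit

Rescaling the data shifts all log-likelihoods by the same amount, so only their differences have an invariant meaning. We therefore measure error additively.

**Definition 1** *A density $\hat p$ is an $\varepsilon$-fit to a distribution $P$ if*
$$\mathbb E_P\ln\hat p\ \ge\ \sup_{\theta\in\mathfrak C_\lambda}\mathbb E_P\ln p_\theta-\varepsilon .$$
*It is an $(a,\varepsilon)$-estimate of $P$ if $\mathrm{TV}(P,\hat p)\le a\inf_{\theta\in\mathfrak C_\lambda}\mathrm{TV}(P,p_\theta)+\varepsilon$.*

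When $P$ is the empirical distribution of a data set, finding an $\varepsilon$-fit is approximate maximum likelihood estimation. When $P=p_\theta$, an $\varepsilon$-fit satisfies $\mathrm{KL}(P\|\hat p)\le\varepsilon$.

For small $\varepsilon$, both tasks need $\Omega(d^2)$ bits just to name the answer, because there are $2^{\Omega(d^2)}$ nearly spherical Gaussians at constant pairwise distance (Ashtiani et al., 2020).

## 3. Small Summaries for Training

We begin with what can be achieved by keeping raw points. We then show how to save a factor of $d$ when the model is correct.

### 3.1 Naive Approach via Storing Points

Standard estimators give the following baseline. The short proof is in Appendix A.1.

**Proposition 2** *With $\tilde O(kd^3/\varepsilon^2)$ bits and $\mathrm{poly}(d,k,1/\lambda,1/\varepsilon)$ independent points from any $P$, a streaming algorithm can output a $(3,\varepsilon)$-estimate in $\mathfrak C_\lambda$ with probability at least $2/3$. If $\mathbb E_P\|x\|^4\le(3d/\lambda)^4$, the same resources suffice for an $\varepsilon$-fit, which may have more than $k$ components.*

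Keeping fewer points and nothing else cannot work if those points are a uniform sample, since $\Omega(d^2)$ samples are needed to learn even one Gaussian. Keeping only averages is also problematic: statistical query algorithms for mixtures have complexity $d^{\Omega(k)}$ (Diakonikolas et al., 2017).

### 3.2 Better Summaries via Moments and Points

The two kinds of information complement each other. A few contractions of the fourth moment determine every covariance up to $O(k)$ coefficients and a matrix of rank $O(k^2)$. This leaves only $O(k^3d)$ unknown parameters, which can be learned from proportionally many raw points.

Moments are dominated by the widest components, so we first find, for each component, coordinates in which it is well conditioned. In those coordinates we damp the data by a Gaussian weight $\omega$, under which a Gaussian mixture remains a Gaussian mixture.

---

**Algorithm 1** MOMENTS-AND-POINTS

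1. Store $\tilde O(k^3d/\varepsilon^2)$ points. Find $\theta'\in\mathfrak C_\lambda$ that agrees with them on all intersections of $k$ slabs or complements of slabs.
2. For each component $j$ of $\theta'$, define the *frame* $y=\Sigma_j'^{-1/2}(x-\mu_j')$.
3. Draw $N=O(k)$ pairs $b_r,b_r'$ of independent uniform vectors in $\{\pm1\}^d$.
4. For each frame and each $r$, average $\omega(y)(b_r\cdot y)(b_r'\cdot y)\,yy^T$ over the next $\mathrm{poly}(d,k,1/\varepsilon)$ points.
5. Store $\tilde O(k^3d/\varepsilon^2)$ further points.
6. Use these points to select a mixture of the Gaussians that are compatible with the averages (Lemma 7).

---

**Theorem 3** *Let the points be drawn independently from $p_\theta$, where $\theta\in\mathfrak C_\lambda$. Algorithm 1 uses $\tilde O(k^3d^2/\varepsilon^2)$ bits and $\mathrm{poly}(d,k,1/\varepsilon,\log(1/\lambda))$ points. With probability at least $2/3$, it outputs $\hat\theta\in\mathfrak C_\lambda$ with $\mathrm{TV}(p_\theta,p_{\hat\theta})\le\varepsilon$.*

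*If every nonzero weight of $\theta$ is at least $\varepsilon$, then $\tilde O(d^2)\,\mathrm{poly}(k/\varepsilon)$ bits and polynomially many points suffice for an $\varepsilon$-fit in $\mathfrak C_\lambda$.*

All exponents are absolute constants. The selection steps use exhaustive search. Polynomial time in both $d$ and $k$ is not expected even with unlimited memory (Bruna et al., 2021). The proof is in Appendix A.

## 4. Cubic Memory for General Data

Our main result shows that this saving is lost when the model is not exactly correct. Call a distribution *nearly Gaussian* if its density lies between $\frac12p_0$ and $\frac32p_0$.

**Theorem 4** *For all $\delta\in(0,1)$, $C\ge3$ and $a\ge1$ there is $\varepsilon>0$ such that the following holds for every $\lambda\in(0,1)$ and all large $d$. No streaming algorithm with $d^{3-\delta}$ bits and $n\le d^C$ independent points from $P$ achieves any of the following with probability at least $2/3$ for every nearly Gaussian $P$:*

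1. *an $\varepsilon$-fit to $P$, for any $k\ge2$;*
2. *an $\varepsilon$-fit to the data set it has read, for any $k\ge2$ and $n\ge d^3$;*
3. *an $(a,\varepsilon)$-estimate of $P$, for any $k\ge1$.*

The output may be any density, so parts 1 and 3 match Proposition 2. Part 2 applies in particular to every streaming coreset or sketch that preserves the average log-likelihood of two-component mixtures up to $\varepsilon/2$.

The hard distribution for the first two parts is as follows. Split $x$ into a constant number $T$ of blocks $(u_j,v_j)\in\mathbb R^m\times\mathbb R^m$, draw secret Gaussian matrices $A_1,\dots,A_T$, and use the density
$$p_0(x)\Big(1+\frac12\prod_{j=1}^T\sin\frac{u_j^TA_jv_j}{\|u_j\|\|v_j\|}\Big).$$
Mixing $p_0$ with a second Gaussian, whose precision matrix is perturbed by the $A_j$, raises the expected log-likelihood by a constant. We show that an algorithm with little memory cannot even distinguish this distribution from $p_0$.

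Intuitively, a point reveals $O(1)$ bits about the secret, and is useful only if nearly $m$ bits of it are kept. The secret has about $m^2$ entries, which suggests a cost of $m^3$. The obstacle is that once an algorithm knows a direction in which the secret is large, a few bits per point become informative.

We exclude this by induction on the number of points. Suppose that $n$ points do not suffice for detection, even when some of the matrices are revealed. Then the memory is nearly independent of those matrices, and we deduce that $n$ points teach the algorithm little more than $S/m$ bits. Hence $m^\beta n$ points, for a small constant $\beta$, still teach it far fewer than $m^2$ bits. This in turn rules out detection from $m^\beta n$ points. The full proof is in Appendix B.

## 5. Related Work

The coresets of Lucic et al. (2018) have relative error in a cost that is typically of order $d$ per point. An $\varepsilon$-fit thus requires relative error about $\varepsilon/d$, at which their size bound is of order $d^6$ points. Feldman et al. (2019) handle arbitrary shapes for data on a grid, with size exponential in $d$. Both results hold for arbitrary data, whereas Theorem 3 is specific to data drawn from the model.

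### 5.1 Learning Mixtures of Gaussians

The sample complexity in total variation is $\tilde\Theta(kd^2/\varepsilon^2)$ (Ashtiani et al., 2020), and storing such a sample takes cubic memory. The method of Moitra and Valiant (2010) works through univariate projections, but the exponent of its sample size grows with $k$. Raghunathan et al. (2017) give a streaming algorithm for separated spherical mixtures.

Algorithm 1 combines several known ideas. Recovering covariances up to low rank by randomly contracting a fourth-order tensor is due to Kane (2021) and Bakshi et al. (2022). Gaussian damping appears in Anderson et al. (2015), and our first step is an inefficient relative of list-decodable covariance estimation (Ivkov and Kothari, 2022). Our contribution here is the memory bound that their combination yields.

Diakonikolas et al. (2022) estimate a centered Gaussian under contamination $\tau$ to error $O(\tau\log(1/\tau))$ with $\tilde O(d^2)$ memory. By part 3 of Theorem 4, removing the logarithm within a fixed polynomial sample budget requires nearly cubic memory.

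### 5.2 Memory Lower Bounds

Raz (2019) proved that learning parities needs quadratic memory or exponentially many samples. The extensions of Garg et al. (2018) and Beame et al. (2018) give cubic bounds for quadratic polynomials over $\mathbb F_2$. They require every large set of samples to be nearly uncorrelated with every large set of secrets. In our problem, the gain of the second Gaussian is itself such a correlation.

For continuous problems, Sharan et al. (2019) treat linear regression, and Dudeja and Hsu (2024) treat non-Gaussian component analysis. The closest result is in the preprint *Memory-Sample Tradeoffs in High-Dimensional Statistics* (2027). It proves that $\Omega(d^2/n^{2/r})$ bits are needed for certain instances matching $2r-1$ Gaussian moments, and applies this to Gaussian mixtures. That bound is subquadratic and decays with $n$.

Two ingredients of our proof have precedents: charging the final state to individual samples (Braverman et al., 2020), and hybrid arguments for streaming distinguishers (Garg et al., 2020).

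## 6. Conclusion

We have determined the exponent of $d$ in the memory needed to train a Gaussian mixture in one pass. It is 2 when the model is correct, and it approaches 3 at small constant accuracy when the model may be wrong. In the second case, no summary improves polynomially on keeping raw points.

Three problems remain open. (i) Does the lower bound survive several passes? (ii) Does cubic memory suffice for an $\varepsilon$-fit with exactly $k$ components? (iii) What is the optimal dependence on $k$ and $\varepsilon$? Our constant $\varepsilon$ in Theorem 4 decreases very quickly with $C/\delta$.

## Appendix A. Bounding the Summary Size

In this appendix we prove error bounds of the form $O(\varepsilon)$. Rescaling $\varepsilon$ gives the stated results.

### A.1 Standard Tools and Rounding

We use two standard facts.

**Uniform convergence.** For a class of sets of VC dimension $D$, a sample of size $O((D+\log(1/\delta))/\eta^2)$ estimates all their probabilities within $\eta$, with probability at least $1-\delta$ (Li et al., 2001). Intersections of $k$ sets from the class have VC dimension $O(kD\log 2k)$ (Blumer et al., 1989).

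**Minimum distance estimation.** Let $\mathcal H$ be a finite family of densities. From $O(\log(2|\mathcal H|)/\varepsilon^2)$ points of any $P$, one can select, with probability $0.99$, a member at distance at most $3\min_{p\in\mathcal H}\mathrm{TV}(P,p)+\varepsilon$ from $P$. The rule uses only the frequencies of the sets $\{p>p'\}$ with $p,p'\in\mathcal H$ (Devroye and Lugosi, 2001, Chapter 6).

To store points, cut a centered cube of side $\mathrm{poly}(d,k,1/\lambda,1/\varepsilon)$ into cells of inverse polynomial side $h$. Recording the cell of a point takes $\tilde O(d)$ bits. Let $\bar p_\theta$ be $p_\theta$ conditioned on the cube and averaged over each cell.

Since $\|\partial_jp_\theta\|_1\le\lambda^{-1/2}$, averaging one coordinate at a time costs at most $dh/\sqrt\lambda$ in $L^1$. Markov's inequality bounds the mass outside the cube. So $\mathrm{TV}(p_\theta,\bar p_\theta)$ can be made smaller than any given inverse polynomial. Algorithm 1 replaces each stored point, at the moment of use, by a uniform point of its cell. At a cost of $0.01$ in probability, we may therefore treat its stored points as exact samples.

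**Proof of Proposition 2** Take a grid $\mathcal H\subset\mathfrak C_\lambda$ of inverse polynomial mesh with all weights positive, so that $\log|\mathcal H|=\tilde O(kd^2)$. Apply minimum distance estimation to $\{\bar p_\theta:\theta\in\mathcal H\}$ and output the corresponding $p_\theta$. The relevant sets are unions of cells, which proves the first claim.

Every mixture $p$ of members of $\mathfrak G_\lambda$ satisfies $|\ln p(x)|\le\mathrm{poly}\cdot(1+\|x\|^2)$ and $\|\nabla\ln p(x)\|\le\mathrm{poly}\cdot(1+\|x\|)$. Move each point to the center of its cell, or to $0$ if it lies outside the cube. By the moment assumption, this changes every $\mathbb E_P\ln p$ by at most $\varepsilon$. On the cube, $|\ln p|\le\Delta$ for a polynomial $\Delta$, and every $\ln p_\theta$ is at most $\ln p_{\theta'}+\varepsilon$ for some $\theta'\in\mathcal H$.

Store $n_0=\lceil\ln|\mathcal H|/\varepsilon\rceil$ points. Let $\hat p$ be the average of the posterior predictive densities after $0,\dots,n_0-1$ of them, under the uniform prior on $\mathcal H$. Put $Y=\max_{\theta\in\mathcal H}\mathbb E_P\ln(p_\theta/\hat p)$. Concavity and the chain rule give $\mathbb EY\le\ln|\mathcal H|/n_0\le\varepsilon$, as in Yang and Barron (1999).

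Since $Y\ge-2\Delta$, Markov's inequality gives $Y\le2\varepsilon$ with probability at least $\varepsilon/(2\Delta+2\varepsilon)$. Repeat polynomially many times, estimate each $\mathbb E_P\ln\hat p$ within $\varepsilon$ from fresh points, and keep only the best batch so far. ∎

### A.2 Well-conditioned Frames

Put $\alpha=\varepsilon/k$, and call a component of $\theta$ *heavy* if its weight is at least $\alpha$. A *slab* is a set $\{x:v\cdot x\in I\}$ for an interval $I$. Let $\mathcal R$ consist of the intersections of $k$ sets, each a slab or the complement of one.

Step 1 stores $O(kd\log(2k)/\alpha^2)$ points and chooses $\theta'$ within $\alpha/20$ of their frequencies on $\mathcal R$. With probability $0.99$, $\theta$ itself is eligible, and then
$$|p_\theta(R)-p_{\theta'}(R)|\le\alpha/10\qquad\text{for all }R\in\mathcal R.\tag{1}$$

**Lemma 5** *There is $\kappa=1/\mathrm{poly}(k/\varepsilon)$ such that, if (1) holds, every heavy component belongs to $\mathfrak G_\kappa$ when written in one of the $k$ frames.*

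**Proof** Let $b=\alpha/(4k)$ and $\Gamma=b^{-3/2}$. Fix a heavy component and a component $j$ of $\theta'$. For a direction $v$, let $t,t'$ be the means and $s,s'$ the standard deviations of $v\cdot x$ under these two Gaussians. It suffices to find $j$ such that, for all $v$,
$$1/\Gamma\le s/s'\le\Gamma\qquad\text{and}\qquad|t-t'|\le2\Gamma s'/\sqrt b .$$

Suppose this fails for some $v$. By Chebyshev's inequality, the intervals $I=[t\pm s/\sqrt b]$ and $I'=[t'\pm s'/\sqrt b]$ have mass at least $1-b$ under their own Gaussians. If $s'>\Gamma s$, then $I$ has mass at most $1/(\Gamma\sqrt b)=b$ under component $j$. If $s>\Gamma s'$, then $I'$ has mass at most $b$ under the heavy component. In the remaining case $I$ and $I'$ are disjoint.

In every case there is a slab or complement $R_j$ with mass at least $1-b$ under the heavy component and at most $b$ under component $j$. If this happens for every $j$, then $R=\bigcap_jR_j$ has $p_\theta(R)\ge3\alpha/4$ and $p_{\theta'}(R)\le\alpha/4$, contradicting (1). ∎

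The lemma remains true, with $\kappa$ halved, when the frames are rounded to $\tilde O(1)$ bits per entry.

### A.3 Covariances up to Low Rank

Fix a frame and work in its coordinates $y$. Let $R=d/\kappa^2$ and $\omega(y)=\exp(-\|y\|^2/(2R))$. The product $\omega\cdot\mathcal N(\mu,\Sigma)$ is a multiple of $\mathcal N(\tilde\mu,\tilde\Sigma)$, where
$$\tilde\Sigma^{-1}=\Sigma^{-1}+I/R,\qquad\tilde\Sigma^{-1}\tilde\mu=\Sigma^{-1}\mu.\tag{2}$$
Write $M=\tilde\Sigma+\tilde\mu\tilde\mu^T$. The damped mixture is $\sum_l\tilde w_l\mathcal N(\tilde\mu_l,\tilde\Sigma_l)$ with unnormalized weights $\tilde w_l$.

For a heavy component in $\mathfrak G_\kappa$ we have $\mathbb E\|y\|^2\le2R$, so $\tilde w\ge\alpha/e$ by Jensen's inequality. Every member of $\mathfrak G_\kappa$ also satisfies
$$\operatorname{spec}(\tilde\Sigma)\subseteq[\kappa/2,1/\kappa],\qquad\|\tilde\mu\|\le1/\kappa,\qquad\|M\|\le2R.\tag{3}$$

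Let $\hat H_r$ be the average computed in Step 4, and let $H_r$ be the expectation of its summands. Each summand has norm at most $d\|y\|^4\omega(y)\le3dR^2$. Hence polynomially many points and $\tilde O(1)$ bits per entry give any inverse polynomial accuracy $\|\hat H_r-H_r\|$, for all frames and all $r$, with probability $0.99$.

**Lemma 6** *Let $\xi=1/\mathrm{poly}(d,k,1/\varepsilon)$. With probability $0.98$, in every frame, every heavy component that lies in $\mathfrak G_\kappa$ satisfies*
$$\Big\|M-\sum_{r=1}^Nc_r\hat H_r-E\Big\|\le2\xi$$
*for some $c\in\mathbb R^N$ and some $E$ of rank at most $3kN$, with $\|c\|,\|E\|\le\mathrm{poly}(d,k,1/\varepsilon)$.*

**Proof** For $y\sim\mathcal N(\tilde\mu,\tilde\Sigma)$, the Gaussian fourth moment formula gives
$$\mathbb E[(b\cdot y)(b'\cdot y)yy^T]=(b^TMb')M+Mbb'^TM+Mb'b^TM-2(b\cdot\tilde\mu)(b'\cdot\tilde\mu)\tilde\mu\tilde\mu^T.$$
Define the positive semidefinite operator $\mathcal T(Y)=\sum_l\tilde w_l\langle M_l,Y\rangle M_l$ on matrices. Then $H_r-\mathcal T(b_rb_r'^T)$ has rank at most $3k$.

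Let $U=\operatorname{span}(M_1,\dots,M_k)$. For $\|Y\|=1$ we have $\mathbb E(b^TYb')^2=1$ and, by Khintchine's inequality, $\mathbb E(b^TYb')^4\le9$. The Paley–Zygmund inequality gives $\Pr[(b^TYb')^2\ge1/2]\ge1/36$. As $Y$ ranges over $U$, these events have VC dimension $O(k)$. So for a suitable $N=O(k)$, with probability at least $1-0.01/k$,
$$\sum_r\langle b_rb_r'^T,Y\rangle^2\ge\frac N{144}\|Y\|^2\ge\|Y\|^2\qquad\text{for all }Y\in U.$$
By duality, every $Y\in U$ is the projection onto $U$ of some $\sum_rc_rb_rb_r'^T$ with $\|c\|\le\|Y\|$.

Let $\Pi$ project onto the eigenspaces of $\mathcal T$ with eigenvalue above $\tau=\alpha\xi^2/e$, and let $Z=M-\Pi M$. Then
$$\tilde w\|Z\|^4=\tilde w\langle M,Z\rangle^2\le\langle Z,\mathcal TZ\rangle\le\tau\|Z\|^2,$$
so $\|Z\|\le\xi$. Moreover, $\Pi M=\mathcal T(Y)$ for some $Y\in U$ with $\|Y\|\le2R/\tau$. Therefore
$$\Pi M=\sum_rc_r\mathcal T(b_rb_r'^T)=\sum_rc_rH_r+E,$$
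where $\|c\|\le2R/\tau$ and $E$ has rank at most $3kN$. This identity also bounds $\|E\|$. It remains to require $\|\hat H_r-H_r\|\le\xi\tau/(2R\sqrt N)$. ∎

**Lemma 7** *The frames and averages determine a list $\mathcal L\subset\mathfrak G_\lambda$ with $\log|\mathcal L|=\tilde O(k^2d)$. On the events of Lemmas 5 and 6, every heavy component is within total variation distance $\varepsilon$ of a member of $\mathcal L$.*

**Proof** Factor $E$ as a product of a $d\times3kN$ matrix and a $3kN\times d$ matrix. In each frame, the possible pairs $(\tilde\mu,\sum_rc_r\hat H_r+E)$ then lie in the image of a cube of dimension $O(k^2d)$ and polynomial side, under a map with polynomial Lipschitz constant. They have a $\xi$-net of logarithmic size $\tilde O(k^2d)$.

For each net point, add to $\mathcal L$ one member of $\mathfrak G_\lambda$ that lies in $\mathfrak G_\kappa$ in this frame and whose pair $(\tilde\mu,M)$ is within $3\xi$ of the net point, if one exists. Every heavy component is eligible for some net point, so its pair is within $6\xi$ of that of a listed Gaussian.

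By (2) and (3), the means and covariances of the two Gaussians differ in this frame by at most $\xi\,\mathrm{poly}(d/\kappa)$. Both lie in $\mathfrak G_\kappa$, so Pinsker's inequality gives a bound of the same form in total variation. Choose $\xi$ to make it at most $\varepsilon$. ∎

### A.4 Sufficient Memory

One more lemma converts total variation into log-likelihood.

**Lemma 8** *Let $p,\hat p$ be mixtures of $k$ Gaussians. If the nonzero weights of $p$ are at least $\varepsilon$ and $\mathrm{TV}(p,\hat p)=\xi\le\varepsilon/2$, then $\mathrm{KL}(p\|\hat p)\le\mathrm{poly}(k/\varepsilon)\sqrt\xi$.*

**Proof** Let $g$ be a component of $p$ with weight $w\ge\varepsilon$. Then $\int\min(wg,\hat p)\ge w-\xi\ge\varepsilon/2$. So some component $g'$ of $\hat p$ has weight at least $b=\varepsilon/(2k)$ and satisfies $\int\sqrt{gg'}\ge b$.

In coordinates where $g$ is standard and $g'=\bigotimes_j\mathcal N(t_j,s_j)$, this reads
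$$\prod_j\Big(\frac{2\sqrt{s_j}}{1+s_j}\Big)^{1/2}\exp\Big(-\frac{t_j^2}{4(1+s_j)}\Big)\ge b.$$
Every factor is at most 1, so $s_j\in[b^4/4,4/b^4]$. Using $4s/(1+s)^2=1-(1-s)^2/(1+s)^2$, we get $\sum_j((1-s_j)^2+t_j^2)\le\mathrm{poly}(1/b)$. The mean and variance under $g$ of the quadratic function $\ln(g/g')$ are therefore at most $\mathrm{poly}(1/b)$.

Now $\ln(p/\hat p)\le\ln(p/g)+\ln(g/g')+\ln(1/b)$, and $\Pr_g[\ln(p/g)>t]\le e^{-t}$. Averaging over the components of $p$ gives $\mathbb E_p(\ln(p/\hat p))_+^2\le\mathrm{poly}(1/b)$. By Cauchy–Schwarz,
$$\mathrm{KL}(p\|\hat p)\le\int_{p>\hat p}\hat p\ln\frac p{\hat p}+\int(p-\hat p)_+\ln\frac p{\hat p}\le\xi+\mathrm{poly}(1/b)\sqrt\xi.\qquad∎$$

**Proof of Theorem 3** Let $\mathcal H$ consist of the mixtures of $k$ members of $\mathcal L$ whose weights are multiples of $1/\lceil k/\varepsilon\rceil$. The components that are not heavy have total weight at most $\varepsilon$, so some member of $\mathcal H$ is within $O(\varepsilon)$ of $p_\theta$.

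We have $\log|\mathcal H|=\tilde O(k^3d)$, and the points of Step 5 are independent of $\mathcal H$. Minimum distance estimation therefore returns a mixture within $O(\varepsilon)$ of $p_\theta$. The total failure probability is below $1/3$.

The stored points take $\tilde O(k^3d^2/\varepsilon^2)$ bits, and the frames and averages take $\tilde O(k^2d^2)$. These determine $\mathcal H$, so only the index of the selected member has to be recorded. For the second claim, run the algorithm with accuracy $1/\mathrm{poly}(k/\varepsilon)$ and apply Lemma 8. ∎

## Appendix B. Proving the Memory Lower Bound

### B.1 Planted Families

The induction needs a class of distributions that is closed under revealing some of the secret matrices.

A point is $x=(x^0,x^1,\dots,x^T)$. Under the *null law* $\nu$ its parts are independent, $x^0$ has an arbitrary law, and each block $x^j=(u_j,v_j)$ is standard Gaussian in $\mathbb R^m\times\mathbb R^m$. A secret is a tuple $A=(A_1,\dots,A_T)$ of $m\times m$ matrices. We write $\gamma$ for the standard Gaussian measure on any collection of these matrices.

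Fix an odd 1-Lipschitz function $g:\mathbb R\to[-1,1]$, and put
$$\psi(u,v)=\frac{uv^T}{\|u\|\|v\|},\qquad z_j=\langle A_j,\psi(x^j)\rangle,\qquad g_J(x,A)=\prod_{j\in J}g(z_j).$$

**Definition 9** *A planted family of order $D\ge1$ is a family $P_A=(1+F(\cdot,A))\nu$, where*
$$F(x,A)=\sum_{J\subseteq[T],\ |J|\ge D}a_J(x^0)\,g_J(x,A),\qquad\sum_J\|a_J\|_\infty\le\tfrac12.$$

Each $P_A$ is a probability measure, because $g$ is odd. If we fix the matrices $A_I$ for a set $I$ of $h<D$ blocks and absorb those blocks into $x^0$, we obtain a planted family of order $D-h$.

A *prior* is a probability density $\pi$ with respect to $\gamma$. Under $\mathbb P_A$ the points are independent with law $P_A$. Under $\mathbb P_\pi$ we first draw $A$ from the prior. Under $\mathbb P_0$ we also draw $A$ from the prior, but the points have law $\nu$ and are independent of $A$.

Fix $\beta\in(0,1/6)$ and set
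$$S_0=m^{3-6\beta},\qquad L=m^{2-2\beta},\qquad\ell=m^{2-3\beta},\qquad K=\lfloor m^\beta\rfloor.$$
Let $q$ be the least even integer that is at least $m^{1-2\beta}$. Note that $S_0/q\le m^{-\beta}\ell$ and $K\ell\le L$.

**Theorem 10** *For every integer $r\ge0$ the following statement $\mathsf H(r)$ holds. For all $B,c\ge1$ there is $D$ such that, for all large $m$, the laws of $V_n$ under $\mathbb P_\pi$ and $\mathbb P_0$ are within total variation distance $m^{-B}$ for:*

- *every planted family of order $D$, with any number of blocks;*
- *every prior $\pi\le e^{cL}$;*
- *every algorithm with at most $e^{cS_0}$ states and $n\le K^r$ points.*

By fixing the random coins, it suffices to treat deterministic algorithms $V_i=\Phi_i(V_{i-1},x_i)$. Implicit constants below may depend on $\beta,r,B,c$, but not on the family, the prior or the algorithm.

### B.2 Each Block Contracts Correlations

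We use Talagrand's transportation inequality (Talagrand, 1996): if $\mathrm{KL}(\mu\|\gamma)\le L'$, then $A\sim\mu$ and $G\sim\gamma$ can be coupled so that $\mathbb E\|A-G\|^2\le2L'$.

**Lemma 11** *Let $Q$ be a probability measure on a finite set, and let $\|\cdot\|_Q$ be the norm of $L^q(Q)$. Let $f$ be a bounded function of $A_J$ with values in $L^q(Q)$. If $L'\ge1$ and $\eta=\sqrt{2L'}/m+\sqrt{q/m}\le1/2$, then*
$$\mathbb E_{x\sim\nu}\Big\|\int f\,g_J(x,\cdot)\,d\gamma\Big\|_Q\le\eta^{|J|}\int\|f\|_Q\,d\gamma+2e^{-L'}\sup\|f\|_Q.$$

**Proof** We first prove the bound $\eta Z+e^{-L'}\sup\|f\|_Q$ for one block, where $Z=\int\|f\|_Q\,d\gamma$. It is trivial if $Z\le e^{-L'}\sup\|f\|_Q$.

Otherwise the measure $\mu=\|f\|_Q\,\gamma/Z$ has density at most $e^{L'}$. Couple $A\sim\mu$ with $G\sim\gamma$ as above, independently of $x$. Put $\sigma=f/\|f\|_Q$ and $\psi=\psi(x)$. The integral equals $Z\,\mathbb E[\sigma(A)g(\langle A,\psi\rangle)]$.

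For every matrix $Y$ we have $\mathbb E_x\langle Y,\psi\rangle^2=\|Y\|^2/m^2$. Replacing $A$ by $G$ inside $g$ therefore costs at most $Z\sqrt{2L'}/m$. What remains is $Z\,\mathcal M\bar\sigma$, where $\bar\sigma(G)=\mathbb E[\sigma(A)\mid G]$ has norm at most 1 and
$$\mathcal M\varphi(x)=\int\varphi(G)\,g(\langle G,\psi(x)\rangle)\,d\gamma(G).$$

Let $\Gamma(x,x')=\int g(\langle G,\psi\rangle)g(\langle G,\psi'\rangle)\,d\gamma$, where $\psi'=\psi(x')$. The function $g$ has Gaussian mean zero and $L^2$ norm at most 1, so its Hermite expansion gives $|\Gamma|\le|\langle\psi,\psi'\rangle|$.

For independent $x,x'$, the variable $\langle\psi,\psi'\rangle$ is a product of two independent inner products of uniform unit vectors. Each has $q$th moment
$$\frac{(q-1)!!}{m(m+2)\cdots(m+q-2)}\le(q/m)^{q/2}.$$
Hence $\|\Gamma\|_q\le q/m$. Let $q'=q/(q-1)$. For scalar functions $\varphi$ and $w$, the Cauchy–Schwarz and Hölder inequalities give
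$$\mathbb E_x[w\,\mathcal M\varphi]\le\|\varphi\|_2\big(\mathbb E[w(x)w(x')\Gamma(x,x')]\big)^{1/2}\le\|\varphi\|_q\|w\|_{q'}\sqrt{q/m}.$$
So $\mathcal M$ has norm at most $\sqrt{q/m}$ on $L^q$. Applying this to each coordinate of $\bar\sigma$ yields $\mathbb E_x\|\mathcal M\bar\sigma\|_Q^q\le(q/m)^{q/2}$, which proves the one-block bound.

For general $J$, integrate out one matrix at a time. At each step apply the one-block bound with all other variables fixed, and then average over them. The supremum norm never increases, and the additive errors sum to at most $2e^{-L'}\sup\|f\|_Q$. ∎

Whenever $L'=O(L)$ we have $\eta=O(m^{-\beta})$. In particular, take a scalar function $0\le f\le e^{(c+1)L}$ of the whole secret. Applying the lemma with $L'=(c+2)L$ to its marginal on each $J$ gives, for a family of order $D$,
$$\mathbb E_{x\sim\nu}\Big|\int f\,F(x,\cdot)\,d\gamma\Big|\le\eta^D\int f\,d\gamma+2e^{-L}.\tag{4}$$

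### B.3 From Indistinguishability to Little Information

Write $\Lambda(A,s)=\mathbb P_A(V_n=s)/\mathbb P_0(V_n=s)$. Since $P_A$ and $\nu$ are equivalent, we may ignore states of null probability zero.

**Lemma 12** *Assume $\mathsf H(r)$. For all $B,c\ge1$ there is $D$ such that, for all large $m$ and all families, priors and deterministic algorithms as in $\mathsf H(r)$,*
$$\mathbb P_\pi\big[\Lambda(A,V_n)>e^\ell\big]\le m^{-B}.$$

**Proof** Let $R_i(v,s)$ be the probability of ending in state $s$ when the algorithm starts in state $v$ after step $i$ and reads null points. Define
$$\rho_{i,v,s}(x)=\frac{R_i(\Phi_i(v,x),s)}{R_{i-1}(v,s)},$$
with $\rho_{i,v,s}=1$ if the denominator vanishes. Under $\mathbb P_0$, this is the density with respect to $\nu$ of $x_i$ given $V_{i-1}=v$ and $V_n=s$. Put
$$b_i(v,s,A)=\mathbb E_\nu[\rho_{i,v,s}F(\cdot,A)]\in[-\tfrac12,\tfrac12],\qquad W=\sum_{i=1}^n|b_i(V_{i-1},V_n,A)|.$$

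*Step 1: it suffices to bound $W$.* Fix $A$ and $s$. Under $\mathbb P_A$, the conditional expectation of $R_i(V_i,s)$ given the past is $R_{i-1}(V_{i-1},s)(1+b_i(V_{i-1},s,A))$. Hence
$$R_i(V_i,s)\prod_{j\le i}\big(1+b_j(V_{j-1},s,A)\big)^{-1}$$
is a martingale with initial value $\mathbb P_0(V_n=s)$. Since $R_n(V_n,s)=\mathbf 1\{V_n=s\}$, we obtain
$$\mathbb P_A(V_n=s,\ W\le\ell/2)\le e^{\ell/2}\,\mathbb P_0(V_n=s).$$
The states with $\Lambda(A,s)>e^\ell$ have total null probability at most $e^{-\ell}$. Summing over them and averaging over $A$ gives
$$\mathbb P_\pi[\Lambda>e^\ell]\le e^{-\ell/2}+\mathbb P_\pi[W>\ell/2].\tag{5}$$

*Step 2: a bound involving few matrices.* Let $t=\lceil B/\beta\rceil+1$ and $h=rt+1$. For a set $I$ of $h$ blocks, write $x=(x^I,x^{-I})$ and define
$$y_i(v,s,A_I)=\mathbb E_{x^{-I}}\big|\mathbb E_{x^I}[\rho_{i,v,s}\,g_I]\big|\in[0,1],\qquad W_I=\sum_iy_i(V_{i-1},V_n,A_I).$$
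Both expectations are under $\nu$. If $I\subseteq J$, then $|\mathbb E_\nu[\rho_{i,v,s}\,a_Jg_J]|\le\|a_J\|_\infty\,y_i$. Choose one such $I$ for each term $J$ of $F$. Minkowski's inequality gives
$$\mathbb E_\pi W^t\le\max_{|I|=h}\mathbb E_\pi W_I^t.\tag{6}$$

*Step 3: passing to the null law.* Fix $I$, and let $\pi_I\le e^{cL}$ be the marginal prior of $A_I$. Except with probability $e^{-L}$, we have $\pi_I(A_I)\ge e^{-L}$. Conditionally on such an $A_I$, the other matrices have a prior bounded by $e^{(c+1)L}$, and the family has order $D-h$.

The power $W_I^t$ is a sum of $n^t$ terms. Each is a $[0,1]$-valued function of $A_I$ and of the states at $t+1$ fixed times. An algorithm with $e^{(t+1)cS_0}$ states can retain all of these until the end.

Choose $D$ so that $D-h$ is the order supplied by $\mathsf H(r)$ for the exponent $t(r+1)$ and the constant $(t+1)c$. Applying $\mathsf H(r)$ to each term, conditionally on $A_I$, gives
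$$\mathbb E_\pi W_I^t\le\mathbb E_0W_I^t+n^t\big(m^{-t(r+1)}+e^{-L}\big)\le\mathbb E_0W_I^t+2.\tag{7}$$

Abbreviate $\rho=\rho_{i,v,s}$. We have $y_i\le y_i^++y_i^-$, where $y_i^+(v,s)=\mathbb E_\nu[\rho\mathbf 1\{\rho>e^q\}]$ and $y_i^-$ is defined like $y_i$ with $\rho\mathbf 1\{\rho\le e^q\}$ in place of $\rho$. Let $W^+$ and $W^-$ be the corresponding sums along the computation.

*Step 4: few points are remembered in detail.* For every $\rho\ge0$,
$$\rho^{1-1/q}\le(1-1/q)\rho+1/q-\tfrac18\rho\,\mathbf 1\{\rho>e^q\}.$$
For $\rho\le e^q$ this is the weighted AM–GM inequality. For $\rho>e^q$ it follows from $\rho^{1-1/q}\le\rho/e\le3\rho/8$ and $q\ge2$.

Consequently $\mathbb E_\nu\rho^{1-1/q}\le\exp(-y_i^+/8)$. For each $s$, the process
$$R_i(V_i,s)^{1-1/q}\exp\Big(\tfrac18\sum_{j\le i}y_j^+(V_{j-1},s)\Big)$$
is therefore a supermartingale under $\mathbb P_0$. Summing over $s$ and using concavity,
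$$\mathbb E_0e^{W^+/8}\le\sum_s\mathbb P_0(V_n=s)^{1-1/q}\le e^{cS_0/q}.$$
It follows that $(\mathbb E_0(W^+)^t)^{1/t}\le8cS_0/q+8t=O(m^{-\beta}\ell)$.

*Step 5: the other points contribute almost nothing.* Fix $i$, $v$ and $x^{-I}$. Let $Q(s)=R_{i-1}(v,s)$, which is the null law of $V_n$ given $V_{i-1}=v$. Put $w_s(x^I)=\rho_{i,v,s}\mathbf 1\{\rho_{i,v,s}\le e^q\}$.

For every $x^I$ we have $\sum_sQ(s)w_s\le1$ and $0\le w_s\le e^q$. Since $q(q'-1)=q'$, the vector $w(x^I)$ has norm at most $e$ in $L^{q'}(Q)$. Set
$$f_s(A_I)=\pi_I(A_I)\operatorname{sign}\mathbb E_{x^I}[w_sg_I].$$
By Hölder's inequality and Lemma 11 with $L'=(c+1)L$,
$$\sum_sQ(s)\int\pi_I\,\big|\mathbb E_{x^I}[w_sg_I]\big|\,d\gamma=\mathbb E_{x^I}\sum_sQ(s)\,w_s\int f_s\,g_I\,d\gamma\le e\,(\eta^h+2e^{-L}).$$
Under $\mathbb P_0$ the secret is independent of the states. Averaging over $v$ and $x^{-I}$ thus gives $\mathbb E_0y_i^-=O(m^{-\beta h})$. As $W^-\le n\le m^{\beta r}$, we get $\mathbb E_0(W^-)^t=O(n^tm^{-\beta h})=o(1)$.

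Combining Steps 4 and 5 with (6) and (7) yields $(\mathbb E_\pi W^t)^{1/t}=O(m^{-\beta}\ell)$. By Markov's inequality, the right side of (5) is $O(m^{-\beta t})$, which is at most $m^{-B}$ for large $m$. ∎

### B.4 From Little Information to Indistinguishability

**Proof of Theorem 10** For $r=0$ there is at most one point, and (4) with $f=\pi$ proves the claim for large $D$.

Assume $\mathsf H(r)$, and let $n\le K^{r+1}$. Put $B'=B+r+3$. Take $D>B'/\beta$ large enough for Lemma 12 with exponent $B'$ and constant $c+2$.

Fix $i<n$. Divide the first $i$ points into at most $K$ epochs of length at most $K^r$. Let $U_j$ be the state after epoch $j$, with $U_0=V_0$, and put
$$\Lambda_j=\frac{\mathbb P_A(U_j\mid U_{j-1})}{\mathbb P_0(U_j\mid U_{j-1})}.$$
Call epoch $j$ *bad* if $\Lambda_j>e^\ell$. Restrict the $\mathbb P_\pi$-law of $(A,U_1,\dots,U_j)$ to the event that no epoch so far is bad. With respect to the product of $\gamma$ and the null law of the states, it has density
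$$f_j=\pi(A)\prod_{j'\le j}\Lambda_{j'}\mathbf 1\{\Lambda_{j'}\le e^\ell\}\le e^{cL+K\ell}\le e^{(c+1)L}.$$

Let $Z_j=\int f_j\,d\gamma$, a function of the states. Histories with $Z_j<e^{-L}$ carry restricted mass at most $e^{-L}$. Given any other history and no bad epoch so far, the secret has prior $f_j/Z_j\le e^{(c+2)L}$. Lemma 12 then applies to the next epoch. Hence some epoch is bad with probability at most $K(m^{-B'}+e^{-L})$.

Let $U$ be the tuple of all these states. Compare the $\mathbb P_\pi$-law of $(U,x_{i+1})$ with the law in which $x_{i+1}$ is replaced by an independent null point. Their $L^1$ distance is
$$\sum_U\mathbb P_0(U)\,\mathbb E_{x\sim\nu}\Big|\int\pi\prod_j\Lambda_j\;F(x,\cdot)\,d\gamma\Big|.$$
The part with a bad epoch contributes at most its probability. Apply (4) to the rest, using $\mathbb E_0Z_j\le1$. The distance is at most
$$K(m^{-B'}+e^{-L})+\eta^D+2e^{-L}=O(Km^{-B'}).$$

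Finally, consider the hybrid stream whose first $i$ points are planted and whose remaining points are null. In hybrids $i$ and $i+1$, the final state arises from $(U,x_{i+1})$ by the same random map. Summing over $i<n$ bounds the distance between the null and planted laws of $V_n$ by $O(nKm^{-B'})\le m^{-B}$. ∎

### B.5 Fitting a Mixture Detects the Secret

**Proof of Theorem 4** Let $\beta=\delta/7$ and $r=\lceil C/\beta\rceil+1$. Take $D\ge2$ from $\mathsf H(r)$ with $B=c=1$. We will choose a constant $T\ge D$ and set $m=\lfloor d/(2T)\rfloor$. The leftover coordinates form $x^0$, so that $\nu$ has density $p_0$.

For large $d$ we have $d^{3-\delta}\le S_0$ and $d^C\le K^r$. By Theorem 10 with $\pi=1$, every property of the output has the same probability, up to $o(1)$, on null and planted streams. For each task we give a property that a correct output has in the null case and lacks in the planted case. The theorem follows with the smaller of the two values of $\varepsilon$ chosen below.

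Call $A$ *typical* if $\big|\|A_j\|/m-1\big|\le m^{-1/2}$ and $\|A_j\|_{\mathrm{op}}\le3\sqrt m$ for all $j$. This has probability $1-o(1)$. Put $\zeta_j=u_j^TA_jv_j/m$. If $\sigma_i$ are the singular values of a typical $A_j$, then for every fixed $s$,
$$\mathbb E_\nu e^{s\zeta_j}=\prod_i(1-s^2\sigma_i^2/m^2)^{-1/2}\longrightarrow e^{s^2/2}.$$
Also $z_j-\zeta_j\to0$ in probability. Along any sequence of typical secrets, $(z_j,\zeta_j)_{j\le T}$ therefore converges in law to $(\xi_j,\xi_j)_{j\le T}$, where the $\xi_j$ are independent standard normals. All exponential moments of the $\zeta_j$ stay bounded. The limits below follow from these facts and are uniform over typical secrets.

Let $\Psi_s=\exp(s\sum_j\zeta_j)/\mathbb E_\nu\exp(s\sum_j\zeta_j)$. Then $\Psi_sp_0$ is a centered Gaussian density whose precision eigenvalues lie in $1\pm3|s|/\sqrt m$. It belongs to $\mathfrak G_\lambda$ for large $d$.

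*Part 1.* Take $T=D$ and $F=\frac12\prod_j\sin z_j$. Then
$$\mathbb E_{P_A}[\Psi_1-1]=\mathbb E_\nu[F\Psi_1]\longrightarrow\tfrac12(e^{-1/2}\sin1)^T=:2b,$$
and $\mathbb E_{P_A}(\Psi_1-1)^2\le2e^T$ for large $d$. Let $w=b/(4e^T)$ and $p^*=(1-w)p_0+w\Psi_1p_0$, a mixture of two Gaussians. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\mathbb E_{P_A}\ln(p^*/p_0)\ge wb-2e^Tw^2=\frac{b^2}{8e^T}=:G.$$

Set $\varepsilon=G^2/32$. Call $\hat p$ *near* if $\mathrm{TV}(\hat p,p_0)\le G/4$, and *far* otherwise. By Pinsker's inequality, an $\varepsilon$-fit to $p_0$ is near. For a near $\hat p$,
$$\mathbb E_{P_A}[\hat p/p_0]=1+\mathbb E_\nu[F\,(\hat p/p_0-1)]\le1+G/4.\tag{8}$$
By Jensen's inequality, $\mathbb E_{P_A}\ln(\hat p/p_0)\le G/4<G-\varepsilon$. So an $\varepsilon$-fit to $P_A$ is far.

*Part 2.* Keep the same family, and let $\Delta(\hat p)=\frac1n\sum_i\ln(\hat p/p_0)(x_i)$. For a fixed near $\hat p$, (8) and Markov's inequality give
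$$\mathbb P_A[\Delta(\hat p)\ge G/2]\le e^{-nG/4}.$$
For a fixed far $\hat p$ we have $\int\sqrt{\hat pp_0}\le\sqrt{1-\mathrm{TV}(\hat p,p_0)^2}\le e^{-G^2/32}$, and hence
$$\mathbb P_0[\Delta(\hat p)\ge-\varepsilon]\le e^{n\varepsilon/2}e^{-nG^2/32}=e^{-nG^2/64}.$$
There are at most $2^{d^{3-\delta}}=e^{o(n)}$ possible outputs, so a union bound covers all of them. Moreover $\Delta(p_0)=0$, and Chebyshev's inequality gives $\Delta(p^*)\ge3G/4$ with $\mathbb P_A$-probability $1-o(1)$. Outside events of probability $o(1)$, an $\varepsilon$-fit to the data set is thus near in the null case and far in the planted case.

*Part 3.* Let $g(z)=\max(-1,\min(1,z/M))$ with $M\ge1$. Solve the Vandermonde system
$$\sum_{i=0}^{D-1}c_i(i/D)^j=\mathbf 1\{j=1\},\qquad0\le j<D,$$
and put
$$F=\frac{\tau M}{\sqrt T}\Big(\sum_{j=1}^Tg(z_j)-\sum_{i=0}^{D-1}c_i\prod_{j=1}^T\big(1+\tfrac iD\,g(z_j)\big)\Big).$$
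All terms of order below $D$ cancel. Each product is nonnegative and has mean 1. So in the limit $m\to\infty$, with $Z=\sum_j\xi_j/\sqrt T$,
$$\|F-\tau Z\|_1\le\tau\Big(\|Mg(\xi_1)-\xi_1\|_2+\frac M{\sqrt T}\sum_i|c_i|\Big).$$
Choose $M$, and then $T$, so that the bracket is at most $1/(20a)$. Then choose $\tau\le1/(20a)$ small enough that $F$ defines a planted family.

The limit of $\Psi_{\tau/\sqrt T}$ is $e^{\tau Z-\tau^2/2}$, and
$$\|e^{\tau Z-\tau^2/2}-1-\tau Z\|_2^2=e^{\tau^2}-1-\tau^2\le\tau^4.$$
Using also $\mathbb E|Z|=\sqrt{2/\pi}$, we find that for large $d$,
$$\mathrm{TV}(P_A,\Psi_{\tau/\sqrt T}\,p_0)\le\frac\tau{10a},\qquad\mathrm{TV}(P_A,p_0)\ge\frac\tau3.$$
Set $\varepsilon=\tau/10$. An $(a,\varepsilon)$-estimate of $p_0$ is within $\tau/10$ of $p_0$. An $(a,\varepsilon)$-estimate of $P_A$ is at distance at least $\tau/3-\tau/5>\tau/10$ from $p_0$. ∎
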